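# The Price of Keeping Safety: Exponential Sample Complexity of KL-Regularized Constrained Offline RL without Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe offline reinforcement learning (RL) methods penalize the KL divergence to the behavioral policy in order to stay close to the data. Without a safety constraint, this penalty is known to give polynomial sample complexity with no coverage assumption. We show that one cost constraint destroys this guarantee, even when the behavioral policy is known and safe. We fix a sufficiently large tabular problem size, a discount factor $\gamma$, the weight of a cumulative KL penalty, and a nontrivial accuracy for the penalized objective. Suppose the behavioral policy meets the budget with margin $\zeta$ and the learner may exceed the budget by $\nu$. The minimax sample complexity is then $\exp(\Theta(1/(\zeta+\nu)))$ as $\zeta+\nu\to0$. We give an explicit formula for the exponent. Our upper and lower bounds on it agree up to the factor $(1-\gamma)/\log(1/\gamma)$, which tends to $1$ as $\gamma\to1$ and is about $0.995$ at $\gamma=0.99$.

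## 1 Introduction

Offline safe RL must improve on a logged policy while respecting a cost budget. DRCORL (Guo et al., 2025) learns the behavioral policy with a diffusion model and penalizes the reverse KL divergence to it, with the aim of obtaining safety and reward together. Its sample bound carries a constant $C$ inherited from the analysis of Chen and Jiang (2019), where it measures data coverage. Its proof also assumes a bounded log-ratio between the learned and behavioral policies, and justifies this by the regularizer.

One may hope that the regularizer makes these assumptions unnecessary. For unconstrained problems it does: Liu (2026) obtains a polynomial rate from behavioral data alone. With a constraint, however, a Lagrange multiplier competes with the regularizer. A tiny saving in cost can be worth a large reward, and the best safe policy may pursue that saving far outside the data. We therefore ask:

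> *With KL regularization and no coverage assumption, how many samples does it take to keep the reward without giving up safety?*

We study the tabular problem with a discounted cumulative KL penalty of weight $1/B$ and a known behavioral policy. Let $\zeta$ be the behavioral policy's safety margin, $\nu$ the tolerated violation, and $\Delta$ the tolerated gap in the penalized objective. Fix a nontrivial $\Delta$ and a large enough number of states. As $\zeta+\nu\to0$, the logarithm of the minimax sample size is asymptotic to

$$
\sup_{0<w<1}\ \frac{\big(F_B(w)-B\Delta\big)\log(1/w)}{\nu+w\zeta},
$$

up to a factor between $(1-\gamma)/\log(1/\gamma)$ and $1$. Here $F_B$ is an explicit function, defined in Eq. (3).

Our contributions are: ① an exponential lower bound for all learners, from two deterministic MDPs that differ only in one hidden cost; and ② an upper bound that matches its exponent as $\gamma\to1$, obtained by abandoning the target policy at a random level of its likelihood ratio. The lower bound does not contradict the theorem of Guo et al. It shows that KL regularization cannot replace the coverage constant in a polynomial guarantee of that kind.

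## 2 Preliminary

A constrained MDP (CMDP) has $S$ states, $A$ actions, a kernel $P$, an initial distribution $\rho$, a discount $\gamma\in(0,1)$, reward and cost functions $r,c$ with values in $[0,1]$, and a budget $l$. The behavioral policy $\pi_b$ is stationary and has full support. Other policies may depend on the history.

An *episode* stops after each action with probability $1-\gamma$. Let $\mathbb P^\pi$ be its law under $\pi$, and let $T$ be its last step. The pair $(s_T,a_T)$ has the normalized occupancy distribution $d^\pi$. The normalized values are $v_r^\pi=\mathbb E_{d^\pi}r$ and $v_c^\pi=\mathbb E_{d^\pi}c$. Define

$$
W^\pi=\prod_{t\le T}\frac{\pi(a_t\mid \text{history})}{\pi_b(a_t\mid s_t)},\qquad
K(\pi)=\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi_b})=\mathbb E^\pi\log W^\pi .
$$

For $B>0$, the objective and its optimum are

$$
J(\pi)=v_r^\pi-\frac{K(\pi)}B,\qquad J^*=\sup\{J(\pi):v_c^\pi\le l\}. \tag{1}
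$$

Equivalently, $J/(1-\gamma)$ is the discounted sum of $r-\beta^{-1}\mathrm{KL}(\pi\|\pi_b)$ with $\beta=(1-\gamma)B$. This is the penalized form of Eq. (1) of Guo et al., with the divergence accumulated along the trajectory.

The learner knows $\rho,\gamma,B,l$ and $\pi_b$, as it would with a perfect diffusion model. It receives $N$ independent tuples $(s,a,r(s,a),c(s,a),s')$ with $(s,a)\sim d^{\pi_b}$ and $s'\sim P(\cdot\mid s,a)$. An instance has *margin* $\zeta\ge0$ if $v_c^{\pi_b}\le l-\zeta$. Given $\nu\ge0$, the learner *succeeds* if, with probability at least $2/3$, its output satisfies

$$
v_c^{\hat\pi}\le l+\nu\qquad\text{and}\qquad J(\hat\pi)\ge J^*-\Delta. \tag{2}
$$

Let $N^*(\zeta,\nu,\Delta)$ be the least $N$ for which some learner succeeds on every instance with margin $\zeta$. We assume $\zeta+\nu>0$ throughout.

## 3 Methodology

All proofs are in Appendix A.

### 3.1 The Loss from Dilution

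A learner can make a policy safer by mixing it with $\pi_b$. The following function measures the largest loss this can cause. Let $\mathrm{kl}$ be the Bernoulli divergence, and put

$$
h(p,q)=B(p-q)-\mathrm{kl}(p\|q),\qquad p_w=(1-w)p+wq .
$$

For $w\in(0,1)$ define

$$
F_B(w)=\sup_{0<q<p<1}\big[h(p,q)-h(p_w,q)\big]. \tag{3}
$$

Set $\Delta_B=\sup_wF_B(w)/B$. Data processing gives $B(J(\pi)-J(\pi_b))\le h(v_r^\pi,v_r^{\pi_b})\le B\Delta_B$ for every $\pi$. So $\pi_b$ succeeds with no data when $\Delta\ge\Delta_B$, and only $\Delta<\Delta_B$ is of interest.

### 3.2 Capping the Likelihood Ratio

Let $\Pi_X$ be the set of policies with $W^\pi\le X$ on every finite sequence of states and actions. This set does not depend on the unknown model, and roughly $X$ samples suffice to evaluate all of its members. Let

$$
J_X=\sup\{J(\pi):\pi\in\Pi_X,\ v_c^\pi\le l+\nu\}.
$$

**Proposition 3.1 (Price of a cap).** *Let $k\ge2$ be an integer, $\delta>1$ and $X=e^{k\delta}$. For $\Lambda\ge0$ set*

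$$
w=\Big(1+\frac{\delta-1}{B+\Lambda}\Big)^{-(k-1)},\qquad
H(\Lambda)=F_B(w)+\frac{wB^2}{\delta-1}-\Lambda(\nu+w\zeta). \tag{4}
$$

*In every CMDP with margin $\zeta$, we have $B(J^*-J_X)\le\sup_{\Lambda\ge0}H(\Lambda)$.*

The bound does not depend on $S$, $A$ or $\gamma$. The proof follows a target policy until its likelihood ratio reaches a random level, and then switches to $\pi_b$. Switching may raise the cost, but it saves KL penalty. With geometrically increasing weights on the levels, the saving pays for the cost level by level.

### 3.3 Hard Instances

Write $\chi_\gamma=(1-\gamma)/\log(1/\gamma)$.

**Proposition 3.2 (Hidden savings).** *Let $0<q<p<1$, $w\in(0,1)$, $n=\lceil\log w/\log\gamma\rceil$ and $\Lambda\ge B$. Suppose that*

$$
G:=h(p,q)-h(p_w,q)-\Lambda(\nu+w\zeta)>0 .
$$

*There are two CMDPs with margin $\zeta$, $n+5$ states, two actions and deterministic transitions, differing only in their costs, on which no learner succeeds simultaneously if*

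$$
N\le\tfrac14\exp\big(\chi_\gamma\Lambda\log(1/w)\big)\qquad\text{and}\qquad
\Delta<\frac GB-\frac{B+n+1}{\Lambda}.
$$

In these instances, reward can be bought with cost at a common state, and cost can be saved along a rarely entered chain. A fraction $w$ of the saving lies at the end of the chain, which the data do not reach. The bound still holds if the learner knows $P$ and $r$ and receives $N$ infinitely long trajectories. A gap of the same size also appears in the unpenalized reward (Remark A.1).

### 3.4 Sample Complexity

Define

$$
\mathcal E(\zeta,\nu,\Delta)=\sup_{0<w<1}\frac{(F_B(w)-B\Delta)\log(1/w)}{\nu+w\zeta}. \tag{5}
$$

**Theorem 3.3.** *Fix $B>0$, $\gamma\in(0,1)$, $\Delta\in(0,\Delta_B)$, $A\ge2$ and $S\ge\lceil\log\Delta/\log\gamma\rceil+5$. As $\zeta+\nu\to0$, uniformly in the ratio of $\zeta$ to $\nu$,*

$$
(\chi_\gamma-o(1))\,\mathcal E(\zeta,\nu,\Delta)\ \le\ \log N^*(\zeta,\nu,\Delta)\ \le\ (1+o(1))\,\mathcal E(\zeta,\nu,\Delta).
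$$

*Moreover, $\mathcal E(\zeta,\nu,\Delta)=\Theta(1/(\zeta+\nu))$.*

To read the formula, think of $\Lambda$ as the price of cost. Hiding a fraction $w$ of the savings takes a log-likelihood ratio of about $\Lambda\log(1/w)$. The learner then loses $F_B(w)$ and recovers $\Lambda(\nu+w\zeta)$ from its tolerance and margin. The two extreme cases have simpler forms.

**Corollary 3.4 (No margin).** *Let $\tau_B=\sup_wF_B(w)\log(1/w)$. Fix $B$, $\gamma$, $A\ge2$, and $S$ larger than a constant depending on $B$ and $\gamma$. As $\epsilon\to0$,*

$$
\frac{\chi_\gamma\tau_B-o(1)}{\epsilon}\le\log N^*(0,\epsilon,\epsilon)\le\frac{\tau_B+o(1)}{\epsilon}.
$$

*Here $0<\tau_B\le B/e$, and $\tau_B/B\to1/e$ as $B\to\infty$.*

This case includes the request to be as safe as the behavioral policy. The best achievable error is then of order $1/\log N$. Without the constraint, Liu (2026) obtains $\tilde O(N^{-1/(1+6B)})$ from behavioral trajectories.

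**Corollary 3.5 (No violation).** *For $\nu=0$, the exponent in Theorem 3.3 is $y_B(\Delta)/\zeta$, where*

$$
\lim_{\Delta\to0}\frac{y_B(\Delta)}{\log(1/\Delta)}=M_B:=\max_{0\le t\le B}(B-t)\tanh(t/4).
$$

Thus, taking $\zeta\to0$ first and then $\Delta\to0$, exact safety takes about $(1/\Delta)^{M_B/\zeta}$ samples, up to the factor $\chi_\gamma$ in the exponent.

## 4 Algorithm

The upper bounds use the following learner, with parameters $X\ge1$ and $\xi>0$.

**Algorithm 1 (Capped plug-in).**

1. At each observed pair, record the reward, the cost and the empirical next-state distribution. Fill in unobserved pairs with arbitrary admissible values. Let $\hat J$ and $\hat v_c$ be the values in this model.
2. Among the policies $\pi\in\Pi_X$ with $\hat v_c^\pi\le l+\nu-\xi$, return one that maximizes $\hat J$ to within $\xi$. If there is none, return $\pi_b$.

**Proposition 4.1.** *Suppose the instance has margin $\zeta$ and $\xi\le(\zeta+\nu)/2$. With probability at least $1-S^2AX/((1-\gamma)^2\xi^2N)$, the output satisfies $v_c^{\hat\pi}\le l+\nu$ and*

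$$
J(\hat\pi)\ge J_X-\xi\Big(\frac2{\zeta+\nu}+3+\frac{2(1+\log X)}B\Big).
$$

## 5 Related Work

**KL-Regularized Offline RL.** Ji et al. (2026) and Hao et al. (2026) prove fast rates in terms of a coverage coefficient. The closest work is Liu (2026), which shows that behavioral data cover the unconstrained optimum up to a power law. That paper deduces the polynomial rate quoted above and proves polynomial lower bounds with go/quit chains. Our chain is of that type. Applying Liu's coverage bound to a Lagrangian suggests an upper bound of $\exp(O(1/\zeta))$. It gives neither the constant in the exponent, nor a bound at $\zeta=0$, nor a lower bound. Huang et al. (2024) and Kwa et al. (2024) exhibit other weaknesses of KL regularization, without safety constraints.

**Constrained RL.** With a generative model (Vaswani et al., 2022) or a coverage assumption (Hong et al., 2024), the sample complexity is polynomial in the inverse accuracy and the inverse Slater margin. We know of no earlier exponential lower bound in these parameters for the KL-regularized problem.

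**Weak Overlap and Randomized Stopping.** Hu and Wager (2023) and Mehrabi and Wager (2024) obtain polynomial rates for policy evaluation under weak overlap. Chatterjee and Diaconis (2018) relate the logarithm of the importance sampling size to the KL divergence. Two devices in our upper bound are classical. The geometric weights come from randomized ski rental (Karlin et al., 1994). The gradual revelation of an action is the martingale construction of Dubins and Gilat (1978).

## 6 Conclusion and Limitations

A cumulative KL penalty can stand in for coverage in unconstrained offline RL. With a safety constraint, the worst-case sample size becomes exponential in $1/(\zeta+\nu)$, and Eq. (5) gives the exponent.

The result has several limitations. At a fixed discount, the bounds on the exponent differ by the factor $\chi_\gamma$. The theorem is asymptotic in $\zeta+\nu$, with the other parameters fixed. Algorithm 1 searches over history-dependent policies, and we do not claim that it is computationally efficient. Finally, we analyze the optimization problem (1) rather than the DRCORL updates, which apply the penalty state by state and leave it out of the critics.

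## A Proofs of Theoretical Results

Choosing one of several policies at random at the start of an episode is equivalent to a history-dependent policy. Its episode law and its likelihood ratio are the corresponding mixtures. Under this mixing, $\Pi_X$ is convex, $v_c$ is affine and $J$ is concave.

**Lemma A.1.** *Let $w\in(0,1)$.*

*(i) If $\mathrm{KL}(\mathbb P\|\mathbb Q)<\infty$ and $g$ takes values in $[0,1]$, then*

$$
wB(\mathbb E_{\mathbb P}g-\mathbb E_{\mathbb Q}g)-\big[\mathrm{KL}(\mathbb P\|\mathbb Q)-\mathrm{KL}((1-w)\mathbb P+w\mathbb Q\,\|\,\mathbb Q)\big]\le F_B(w).
$$

*(ii) $0<F_B(w)\le wB$.*

*(iii) If $0<q<p<1$ and $t=\operatorname{logit}p_w-\operatorname{logit}q$, then $h(p,q)-h(p_w,q)\le(B-t)\,w\,(p-q)$.*

*Proof.* The function $h(\cdot,q)$ is concave, with derivative $B-(\operatorname{logit}z-\operatorname{logit}q)$ at $z$. This gives (iii). Taking $p$ close to $q$ gives $F_B(w)>0$.

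The bracket in (i) is the $f$-divergence generated by $f(z)=z\log z-z_w\log z_w$, where $z_w=(1-w)z+w$. Indeed, $f(1)=0$ and $f''(z)=1/z-(1-w)^2/z_w>0$. So the bracket is nonnegative, which gives $F_B(w)\le wB$.

Now apply data processing to a coin of bias $g$. With $p=\mathbb E_{\mathbb P}g$ and $q=\mathbb E_{\mathbb Q}g$, the left side of (i) is at most $h(p,q)-h(p_w,q)$. This is nonpositive if $p\le q$. If $p>q$, absolute continuity forces $q>0$, and the quantity is at most $F_B(w)$, by continuity when $p=1$. ∎

### A.1 Proof of Proposition 3.1

Fix $\pi$ with $v_c^\pi\le l$ and $J(\pi)\ge J(\pi_b)$. Such policies suffice to approach $J^*$. Since $J(\pi_b)\ge0$, we have $K(\pi)\le B$.

**Step 1: Removing upward jumps.** At step $t$, sort the actions by increasing ratio $\pi/\pi_b$. Cut $[0,1)$ into consecutive intervals of lengths $\pi_b(a\mid s_t)$ in this order. Let $f_t$ be the nondecreasing step function that equals the ratio on each interval. Play the action whose interval contains a random variable $U_t$.

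A uniform $U_t$ produces $\pi_b$, and a $U_t$ with density $f_t$ produces $\pi$. Let $\mathbb Q$ and $\mathbb P$ be the resulting laws of the episode together with the $U_t$. Then $d\mathbb P/d\mathbb Q=W^\pi$.

Consider the continuous-time filtration $(\mathcal F_\tau)$ that reveals $s_t$ at time $t$ and $\min(U_t,u)$ at time $t+u$. For $t\le T$ and $0\le u<1$, the $\mathbb Q$-martingale $Y_\tau=\mathbb E_{\mathbb Q}[W^\pi\mid\mathcal F_\tau]$ satisfies

$$
Y_{t+u}=\begin{cases}Y_t\,\dfrac1{1-u}\displaystyle\int_u^1f_t,&U_t>u,\\[2mm] Y_t\,f_t(U_t),&U_t\le u.\end{cases}
$$

It does not move when a transition or the end of the episode is revealed. Since $f_t$ is nondecreasing, $Y$ has no upward jumps.

**Step 2: Stopped policies.** For $0\le j\le k$ define

$$
\sigma_j=\inf\{\tau:Y_\tau\ge e^{j\delta}\},\quad E_j=\{\sigma_j<\infty\},\quad \mu_j=\mathbb P(E_j),\quad W_j=Y_{\sigma_j},\quad \mathbb P_j=W_j\mathbb Q,
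$$

where $Y_\infty=W^\pi$. Then $\mathbb P_0=\mathbb Q$. On $E_j$ we have $W_j=e^{j\delta}$, and off $E_j$ we have $W_j=W^\pi<e^{j\delta}$. By optional stopping, $W_j=\mathbb E_{\mathbb Q}[W^\pi\mid\mathcal F_{\sigma_j}]$, so $\mathbb P_j(E_j)=\mu_j$. Hence

$$
\mathrm{TV}(\mathbb P_j,\mathbb P)\le\mu_j. \tag{6}
$$

An agent with private randomness can generate $\mathbb P_j$. It draws each $U_t$ from $f_t$. If $\sigma_j$ occurs at time $t+u$, it redraws $U_t$ uniformly from $(u,1)$ and follows $\pi_b$ afterwards.

Averaging out the private randomness gives a history-dependent policy. Its likelihood ratio is an average of values of $W_j$, whatever the kernel, so the policy lies in $\Pi_X$. This averaging preserves reward and cost and does not increase the divergence. The same holds for mixtures of the $\mathbb P_j$.

Let $K_j=\mathrm{KL}(\mathbb P_j\|\mathbb Q)$, so that $K_j\le K(\pi)$. For $i\le j$, the martingale property gives $K_j-K_i=\mathrm{KL}(\mathbb P_j\|\mathbb P_i)$. Put $\psi(z)=z\log z-z+1\ge0$. On $E_j$ we have $W_j/W_{j-1}=e^\delta$, and $\psi(e^\delta)\ge(\delta-1)e^\delta$. Therefore

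$$
K_j-K_{j-1}=\mathbb E_{\mathbb Q}\big[W_{j-1}\,\psi(W_j/W_{j-1})\big]\ge(\delta-1)\mu_j. \tag{7}
$$

In particular, $\mu_1\le B/(\delta-1)$.

**Step 3: A random level.** Fix $\Lambda\ge0$ and take $w$ from (4). Set

$$
\alpha_j=w\Big(1+\frac{\delta-1}{B+\Lambda}\Big)^{j-1}\quad(1\le j\le k),\qquad m_j=\alpha_j-\alpha_{j-1}\quad(2\le j\le k).
$$

Then $\alpha_1=w$, $\alpha_k=1$ and $(B+\Lambda)m_j=(\delta-1)\alpha_{j-1}$. Define

$$
\mathbb P'=w\mathbb Q+\sum_{j=2}^km_j\mathbb P_j,\qquad \mathbb P_1'=w\mathbb Q+(1-w)\mathbb P_1,\qquad \Sigma=\sum_{j=2}^km_j\mu_j .
$$

Let $K'$ and $K_1'$ be the divergences of $\mathbb P'$ and $\mathbb P_1'$ from $\mathbb Q$. The density of $\mathbb P_1'$ is the conditional expectation of the density of $\mathbb P'$ given $\mathcal F_{\sigma_1}$. Joint convexity of KL therefore gives

$$
K'-K_1'=\mathrm{KL}(\mathbb P'\|\mathbb P_1')\le\sum_{j=2}^km_j(K_j-K_1).
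$$

Use $K(\pi)\ge K_k$, sum by parts and apply (7):

$$
K(\pi)-K'\ge K_1-K_1'+\sum_{j=2}^k\alpha_{j-1}(K_j-K_{j-1})\ge K_1-K_1'+(B+\Lambda)\Sigma. \tag{8}
$$

Let $\pi'\in\Pi_X$ be the policy obtained from $\mathbb P'$, and write $g=r(s_T,a_T)$. By (6) and the margin assumption,

$$
v_r^\pi-v_r^{\pi'}\le w(\mathbb E_{\mathbb P_1}g-\mathbb E_{\mathbb Q}g)+w\mu_1+\Sigma,\qquad
v_c^{\pi'}\le l-w\zeta+\Sigma .
$$

Multiply these inequalities by $B$ and $\Lambda$ respectively, and combine them with (8). The terms in $\Sigma$ cancel. Lemma A.1(i), applied to $\mathbb P_1$, then yields

$$
B\big(J(\pi)-J(\pi')\big)+\Lambda\big(v_c^{\pi'}-l-\nu\big)\le H(\Lambda). \tag{9}
$$

**Step 4: Duality.** The policy $\pi_b\in\Pi_X$ has cost strictly below $l+\nu$. By Slater's condition,

$$
BJ_X=\inf_{\Lambda\ge0}\ \sup_{\pi'\in\Pi_X}\big[BJ(\pi')-\Lambda(v_c^{\pi'}-l-\nu)\big].
$$

By (9), this is at least $BJ(\pi)-\sup_\Lambda H(\Lambda)$. Taking the supremum over $\pi$ completes the proof. ∎

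### A.2 Proof of Proposition 3.2

We use the standard soft Bellman formula (Geist et al., 2019; see Liu, 2026, Lemma 1, for history-dependent policies). For any payoff $z$,

$$
\sup_\pi\big[\mathbb E_{d^\pi}z-K(\pi)\big]=\mathbb E_\rho u,\quad\text{where}\quad
u(s)=\log\sum_a\pi_b(a\mid s)\,e^{(1-\gamma)z(s,a)+\gamma\mathbb E[u(s')\mid s,a]} . \tag{10}
$$

**The instances.** Set

$$
t=\operatorname{logit}p_w-\operatorname{logit}q>0,\qquad \bar c=\frac{B-t}{\Lambda},\qquad \mu=\bar c\,(p-q)-\zeta .
$$

Lemma A.1(iii) and $G>0$ imply $(B-t)(p-q)>\Lambda\zeta$. Hence $0<\mu<\bar c<B/\Lambda\le1$.

Let $\gamma_i=\gamma$ for $i<n$, and let $\gamma_n=w/\gamma^{n-1}\in[\gamma,1)$. Then $\prod_i\gamma_i=w$.

Say that an action *ends with* $(r,c)$ if it has this reward and cost and leads to an absorbing state where both actions also have them. The behavioral policy is uniform at absorbing states.

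- With probability $1-\mu$, the initial state is $s_\circ$. There, the action *risky* has behavioral probability $q$ and ends with $(1,\bar c)$. The other action ends with $(0,0)$.
- With probability $\mu$, the initial state is $s_1$, the first of a chain $s_1,\dots,s_n$. At $s_i$, the action *go* has behavioral probability $b_i=\frac12e^{-(1-\gamma_i)\Lambda}$. The action *quit* ends with $(0,1)$.
- For $i<n$, *go* has zero reward and cost and leads to $s_{i+1}$. At $s_n$, it ends with $(0,\gamma_n)$ in instance $\mathcal M_0$ and with $(0,0)$ in instance $\mathcal M_1$, in an absorbing state of its own.

There are four absorbing states, hence $n+5$ states in all. Set $l=(1-\mu)\bar cq+\mu+\zeta$. Both instances have margin $\zeta$, and $J$ is the same function in both.

**A good policy in $\mathcal M_1$.** Let $\pi^\circ$ play *risky* with probability $p$, always play *go*, and follow $\pi_b$ at absorbing states. Its cost is $(1-\mu)\bar cp\le l$. Its divergence on the chain is

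$$
\sum_i\gamma^{i-1}\log(1/b_i)\le\Lambda(1-w)+n .
$$

Thus the optimum $J_1^*$ of $\mathcal M_1$ satisfies

$$
BJ_1^*\ge(1-\mu)\big[Bq+h(p,q)\big]-\mu\Lambda(1-w)-\mu n. \tag{11}
$$

**Safe policies in $\mathcal M_0$.** Apply (10) with $z=Br-\Lambda c$. At $s_\circ$,

$$
u(s_\circ)=\log(1-q+qe^t)=tq+I,\qquad I:=t(p_w-q)-\mathrm{kl}(p_w\|q)\ge0 .
$$

On the chain, put $u_i=u(s_i)+\Lambda$. Then $u_n\le\log(3/2)$, and $u_i\le\log(1+\frac12e^{\gamma u_{i+1}})$ for $i<n$. By induction, $u_1\le\log2<1$. Every policy $\pi$ whose cost in $\mathcal M_0$ is at most $l+\nu$ therefore satisfies

$$
BJ(\pi)\le\mathbb E_\rho u+\Lambda(l+\nu)\le(1-\mu)(Bq+I)+\mu+\Lambda(\zeta+\nu). \tag{12}
$$

Subtract (12) from (11). Since $h(p,q)-I\le B$, we obtain

$$
B\big(J_1^*-J(\pi)\big)\ge h(p,q)-I-(1-w)\mu\Lambda-\Lambda(\zeta+\nu)-\mu(B+n+1).
$$

Now $(1-w)\mu\Lambda=(B-t)(p_w-q)-(1-w)\Lambda\zeta$, and $I+(B-t)(p_w-q)=h(p_w,q)$. So the right side equals $G-\mu(B+n+1)$. Since $\mu<B/\Lambda$, it exceeds $B\Delta$. No policy satisfies (2) in both instances.

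**Indistinguishability.** The instances differ only once *go* is played at $s_n$. A tuple, or even an infinite trajectory, reveals the difference with probability at most $\prod_ib_i$.

The function $(1-x)/\log(1/x)$ increases on $(0,1)$, and each $\gamma_i\ge\gamma$. Hence $\sum_i(1-\gamma_i)\ge\chi_\gamma\log(1/w)$, which gives $\prod_ib_i\le1/(4N)$. The two data laws are thus within total variation $1/4$. Disjoint events cannot have probability $2/3$ under each, so no learner succeeds on both instances. ∎

**Remark A.1.** In $\mathcal M_0$, every policy has cost at least $w$ on the chain. A policy $\pi$ with cost at most $l+\nu$ therefore plays *risky* with a probability $p'$ that satisfies $(1-\mu)\bar c(p'-q)\le(1-w)\mu+\zeta+\nu$. By Lemma A.1(iii),

$$
v_r^{\pi^\circ}-v_r^\pi\ge w(p-q)-\frac{\nu+w\zeta}{\bar c}-\mu\ge\frac GB-\frac B\Lambda .
$$

So the learner also falls short of the safe policy $\pi^\circ$ in unpenalized reward.

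### A.3 Proof of Proposition 4.1

For an observed pair, let $e(s,a)$ be the total variation error of the empirical next-state distribution. For an unobserved pair, let $e(s,a)=1$.

Given that the pair is observed $m\ge1$ times, Cauchy–Schwarz gives $\mathbb E\,e^2\le S/(4m)$. Hence $\mathbb E[e^2\mid m]\le S/(m+1)$ for all $m\ge0$. For the binomial count, $\mathbb E[1/(m+1)]\le1/(Nd^{\pi_b}(s,a))$. Therefore

$$
Z:=\sum_{s,a}d^{\pi_b}(s,a)\,e(s,a)^2\qquad\text{satisfies}\qquad\mathbb EZ\le S^2A/N .
$$

By Markov's inequality, $\sqrt{XZ}\le(1-\gamma)\xi$ with the stated probability. We work on this event.

Every $\pi\in\Pi_X$ has $d^\pi\le Xd^{\pi_b}$. Couple its episodes in the true and empirical models, step by step. The probability that they separate or meet an unobserved pair is at most

$$
\frac{\mathbb E_{d^\pi}e}{1-\gamma}\le\frac{\sqrt{XZ}}{1-\gamma}\le\xi .
$$

So the estimates of $v_r^\pi$ and $v_c^\pi$ have error at most $\xi$. For the divergence, write

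$$
K(\pi)=\mathbb E^\pi[\log_+W^\pi]-\mathbb E^{\pi_b}[W^\pi\log_+(1/W^\pi)].
$$

The integrands lie in $[0,\log X]$ and $[0,1]$, and they are the same functions in both models. Applying the coupling to $\pi$ and to $\pi_b$ gives

$$
|\hat J(\pi)-J(\pi)|\le\xi\big(1+(1+\log X)/B\big)\qquad\text{for all }\pi\in\Pi_X .
$$

The output is therefore safe to within $\nu$. Next, take any $\pi\in\Pi_X$ with $v_c^\pi\le l+\nu$, and mix it with $\pi_b$ at weight $2\xi/(\zeta+\nu)$. The mixture has cost at most $l+\nu-2\xi$, so it is a candidate in Algorithm 1. By concavity, together with $J(\pi)\le1$ and $J(\pi_b)\ge0$, its value is at least $J(\pi)-2\xi/(\zeta+\nu)$. Comparing the output with this mixture proves the claim. ∎

### A.4 Proof of Theorem 3.3

Let $c_0=\sup_w(F_B(w)-B\Delta)\log(1/w)$, which is positive and finite. By Lemma A.1(ii), only $w>\Delta$ contributes a positive term to this supremum or to (5). Hence

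$$
c_0\le(\zeta+\nu)\,\mathcal E\le c_0/\Delta,
$$

which proves the last assertion of the theorem. Also, for every $w\ge\Delta/2$,

$$
\mathcal E\,\frac{\nu+w\zeta}{\log(1/w)}\ge c_*:=\frac{c_0\Delta}{2\log(2/\Delta)}. \tag{13}
$$

Fix $\eta\in(0,1/2)$.

**Lower bound.** Choose $w,p,q$ such that $D=h(p,q)-h(p_w,q)$ satisfies

$$
\frac{(D-B\Delta)\log(1/w)}{\nu+w\zeta}\ge(1-\eta)\mathcal E .
$$

Then $w>\Delta$, so $n+5\le S$. Unreachable states and duplicate actions bring the instances of Proposition 3.2 to size $(S,A)$.

Set $\Lambda=(1-\eta)(D-B\Delta)/(\nu+w\zeta)$. By (13),

$$
G-B\Delta=\eta(D-B\Delta)\ge\eta(1-\eta)c_* .
$$

Moreover $\Lambda\log(1/w)\ge(1-\eta)^2\mathcal E$. Since $\log(1/w)\le\log(1/\Delta)$, we have $\Lambda\to\infty$. Proposition 3.2 therefore applies once $\zeta+\nu$ is small, and gives

$$
\log N^*\ge\chi_\gamma(1-\eta)^2\mathcal E-\log4 .
$$

**Upper bound.** Let $L=(1+2\eta)\mathcal E$, and set

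$$
X=e^L,\qquad k=\lceil\sqrt L\rceil,\qquad \delta=L/k,\qquad \xi=X^{-\eta/4},\qquad N=\lceil X^{1+\eta}\rceil .
$$

Since $1/(\zeta+\nu)=O(L)$, the failure probability and the error term in Proposition 4.1 are both $e^{-\Omega(L)}$. It remains to bound $H$.

As $L\to\infty$, uniformly in $\Lambda\ge0$, the weight $w$ in (4) satisfies

$$
w\le e^{-L^{1/4}}\qquad\text{or}\qquad\Lambda\log(1/w)\ge(1-o(1))L. \tag{14}
$$

Indeed, if $\Lambda\le L^{2/3}$, then $\log(1/w)\ge(1-o(1))L^{1/3}$. If $\Lambda>L^{2/3}$, then both $(\delta-1)/(B+\Lambda)$ and $B/\Lambda$ tend to zero uniformly, while $(k-1)(\delta-1)\sim L$.

If $w\le\Delta/2$, Lemma A.1(ii) gives $H(\Lambda)\le B\Delta/2+o(1)$. Otherwise, (14) gives $\Lambda\ge(1+\eta)\mathcal E/\log(1/w)$. The definition of $\mathcal E$ and (13) then yield

$$
H(\Lambda)\le B\Delta-\eta\,\mathcal E\,\frac{\nu+w\zeta}{\log(1/w)}+o(1)\le B\Delta-\eta c_*+o(1).
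$$

So $\sup_\Lambda H(\Lambda)$ stays below $B\Delta$ by a positive constant. By Propositions 3.1 and 4.1, Algorithm 1 succeeds, and

$$
\log N^*\le(1+\eta)(1+2\eta)\mathcal E+o(1).
$$

Since $\eta$ is arbitrary, the theorem follows. ∎

### A.5 Proofs of the Corollaries

**Corollary 3.4.** Lemma A.1(ii) gives $0<\tau_B\le B/e$. Fixing $p-q$ close to $1$ in (3) shows that $F_B(1/e)/B\to1/e$ as $B\to\infty$. This proves the claims about $\tau_B$. Now fix $\eta\in(0,1/2)$.

For the lower bound, choose $w,p,q$ such that $D=h(p,q)-h(p_w,q)$ satisfies $D\log(1/w)\ge(1-\eta)\tau_B$. Then $Bw\log(1/w)\ge\tau_B/2$, so $w$ is bounded below in terms of $B$ alone. A fixed number of states therefore suffices. Take $\Lambda=(1-\eta)D/\epsilon$. Then $G=\eta D$ does not depend on $\epsilon$, and for small $\epsilon$ Proposition 3.2 gives

$$
\log N^*\ge\chi_\gamma(1-\eta)^2\tau_B/\epsilon-\log4 .
$$

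For the upper bound, use the parameters of Appendix A.4 with $L=(1+2\eta)\tau_B/\epsilon$. In the first case of (14), $H(\Lambda)\le(B+o(1))e^{-L^{1/4}}=o(\epsilon)$. In the second case, since $w\log(1/w)\le1$,

$$
H(\Lambda)\log(1/w)\le\tau_B+\frac{B^2}{\delta-1}-(1+\eta)\tau_B<0
$$

for small $\epsilon$. The error term in Proposition 4.1 is also $o(\epsilon)$, so Algorithm 1 succeeds. Letting $\eta\to0$ completes the proof. ∎

**Corollary 3.5.** By (5),

$$
y_B(\Delta)=\sup_w\frac{(F_B(w)-B\Delta)\log(1/w)}{w}.
$$

Two probabilities whose logits differ by $t$ differ by at most $\tanh(t/4)$, with equality when they are symmetric about $1/2$. Since $p-q=(p_w-q)/(1-w)$, Lemma A.1(iii) gives $F_B(w)\le wM_B/(1-w)$. Only $w>\Delta$ contributes, and $\log(1/w)/(1-w)$ is decreasing. Hence

$$
y_B(\Delta)\le\frac{M_B\log(1/\Delta)}{1-\Delta}.
$$

Conversely, let $t$ attain $M_B$, and take $p,q$ with logits $\pm t/2$. Differentiating at $w=0$ gives $F_B(w)\ge wM_B-o(w)$. Choosing $w=\Delta\log(1/\Delta)$ yields $y_B(\Delta)\ge(M_B-o(1))\log(1/\Delta)$. ∎
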